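\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsthm,amsmath,amssymb,float,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bs}{\boldsymbol}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\sign}{sign}
\begin{document}
\title{Mechanism Design for Heterogeneous Differentially Private Data Acquisition with the Optimal Error Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a buyer who trains a linear classifier on data bought from $m$ privacy-sensitive sellers, and whose objective is a weighted sum of test error and payments. For data that are separable with a margin, Anjarlekar, Etesami and Srikant gave a truthful mechanism whose objective exceeds a logistic-loss term by $\nu+o(1)$ with probability $\exp(-\Omega(m^{1/4}))$. We determine the best possible guarantee of this kind. For each $\nu\in(0,1/2]$, the smallest worst-case probability that the objective reaches $\nu$ is $\exp(-(\Gamma(\nu)+o(1))\sqrt m)$, where $\Gamma(\nu)$ is given explicitly by complete elliptic integrals. The lower bound covers every truthful mechanism that sets payments and privacy levels before seeing the data. A matching mechanism works online, and it needs to know neither the margin nor the distribution of the sellers' sensitivities. We also show that the optimal expected objective has order $m^{-1/3}$.
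\end{abstract}

\section{Introduction}

A classifier trained on medical or financial records can reveal information about the people who supplied them. Differential privacy limits this leakage, and payments can compensate people for the leakage that remains. A platform that uses both tools has to decide how much privacy to buy from each person. If it buys too little, the model is inaccurate, and if it buys too much, the model is expensive. The sellers also value their privacy differently, and they will overstate its value whenever this pays.

Anjarlekar, Etesami and Srikant \cite{AES} modeled this situation as a market with $m$ sellers. The buyer's objective $\cJ_m$ is the misclassification error plus $\gamma$ times the total payment. Their main result \cite[Theorem IV.5]{AES} assumes that the data are separable with margin $\rho$, and that the privacy sensitivities have an increasing virtual cost and a density $f_C$ that is positive near zero. It states that a truthful mechanism based on logistic regression, with model weights of norm $\beta$, satisfies
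\begin{equation}\label{eq:old}
\PP\big(\cJ_m\ge \log(1+e^{-\rho\beta})+\nu+o(1)\big)\le \mathcal O\big(e^{-\nu m^{1/4}/(2\beta)}\big).
\end{equation}
They obtain a similar bound when the sellers arrive one at a time and $f_C$ is known, and they propose the online problem with unknown $f_C$ as future work. To our knowledge, \eqref{eq:old} is the best guarantee available for this market, and no lower bound was known.

Our goal is to find out how small this probability can be made. We show that, for $0<\nu\le 1/2$, in any dimension $n\ge2$ and for any margin $\rho\le1/\sqrt2$,
\begin{equation}\label{eq:new}
\inf_{\text{mechanisms}}\ \sup_{\text{data distributions}}\PP(\cJ_m\ge\nu)=e^{-(\Gamma(\nu)+o(1))\sqrt m},
\end{equation}
where
\begin{equation}\label{eq:Gamma}
\Gamma(\nu)=2\sqrt{\frac{f_C(0)}{\gamma}\,\max_{0\le a\le\nu}(\nu-a)A(a)},\qquad
A(a)=1-\frac a2-\frac{E(a)}{K(a)},
\end{equation}
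and $K$ and $E$ are the complete elliptic integrals of the first and second kind. Compared with \eqref{eq:old}, the logistic term disappears and the speed rises from $m^{1/4}$ to $m^{1/2}$. Neither the speed nor the constant in front of it can be improved.

\subsection{Contributions and Organization}
\begin{itemize}
\item In Section \ref{sec:learn}, we fix arbitrary privacy levels and determine the minimax probability of a given misclassification error, up to a factor polynomial in $m$. The answer is a product with one factor per seller, so it measures what each seller's privacy is worth.
\item In Section \ref{sec:solve}, we construct a menu of privacy levels and payments that is rescaled as the budget is spent. Our main result, Theorem \ref{thm:main}, shows that it attains \eqref{eq:new} uniformly in the dimension, and that no mechanism does better.
\item In the same section, we show that the speed $\sqrt m$ is retained, with a smaller constant, if the buyer trains by logistic regression. We also prove that the optimal expected objective has order $m^{-1/3}$. The proxy for excess risk plus payments in \cite{AES} is bounded by $\mathcal O(m^{-1/4})$.
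\item In Section \ref{sec:online}, we attain $\Gamma(\nu)$ online without knowledge of $f_C$. This answers the question from \cite{AES} mentioned above.
\end{itemize}

The market itself is described in Section \ref{sec:market}. Section \ref{sec:conc} concludes, and all proofs are collected in Section \ref{sec:proofs}.

\subsection{Related Work}

\textbf{Differentially Private ML Algorithms:} Differential privacy was introduced in \cite{DMNS}, and heterogeneous versions appear in \cite{AGK,JYC}. Mean estimation with heterogeneous levels is studied in \cite{FMMO,CMC,CZ}. Our learner is the exponential mechanism \cite{MT}, used for classification as in \cite{KLNRS}, with each record weighted by its privacy level in the spirit of \cite{AGK,JYC}. We bound its normalizing constant by the volume and Gaussian-shift arguments of PAC-Bayesian margin theory \cite{HG,LST}. Our testing bounds use coupling and group privacy, as in \cite{ASZ}. Private logistic regression by output perturbation is from \cite{CMS}, and dimension-free private learning with a margin is from \cite{NUZ}. Learners such as those of \cite{KLNRS,NUZ}, combined with a single posted price, can already improve the power of $m$ in \eqref{eq:old}. That route yields neither the optimal exponent nor a converse, which are our main contributions.

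\textbf{Mechanism Design and Online Algorithms:} Auctions for privacy originate in \cite{GR}. Optimal acquisition of private data for mean estimation is treated in \cite{FMMO,CEGPZ}, and \cite{AES}, the work closest to ours, extends \cite{FMMO} to classification. We use Myerson's description of truthful payments \cite{Myerson}. Our mechanism is budget feasible in the sense of \cite{Singer}. Rescaled nonlinear menus for large markets appear in \cite{AGN}, and posted prices under a budget are studied in \cite{BH,CFPT}. These papers bound approximation ratios for the value purchased, whereas we optimize the probability of a rare event. Setting prices from the remaining stock and time is a standard idea in revenue management \cite{GvR}. Our converse uses the classical change of measure from large deviations theory \cite{DZ}.

\section{Classification under Heterogeneous Differential Privacy}\label{sec:learn}

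Before pricing privacy, we need to know how it affects accuracy. In this section the privacy levels are given and there are no payments. Norms are Euclidean and logarithms are natural.

\subsection{Differential Privacy}
A dataset is a list $D=((\bs x^i,y^i))_{i=1}^m$ with $\bs x^i\in\mathbb R^n$, $\|\bs x^i\|\le1$ and $y^i\in\{\pm1\}$.

\begin{definition}
Let $\bs\epsilon\in[0,\infty)^m$. A randomized map $\mathbb A$ from datasets to $\mathbb R^n$ is $\bs\epsilon$-differentially private if
\[
\PP(\mathbb A(D)\in V)\le e^{\epsilon_i}\,\PP(\mathbb A(D')\in V)
\]
for all $i$, all measurable $V$, and all datasets $D,D'$ that agree outside record $i$.
\end{definition}

As in \cite{AES}, this is required of all datasets, separable or not. If $D$ and $D'$ agree outside a set $S$ of records, iterating the definition gives the factor $e^{\epsilon(S)}$, where $\epsilon(S)=\sum_{i\in S}\epsilon_i$. We refer to this as group privacy.

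\subsection{Characterizing the Misclassification Error}
The records are drawn iid from a distribution $\cD$. The error of $\bs w\in\mathbb R^n$ is
\[
\cL(\bs w)=\PP_{(\bs x,y)\sim\cD}\big(\sign(\bs w^T\bs x)\ne y\big),\qquad \sign(0)=1.
\]
For $\rho\in(0,1]$, let $\cP_{n,\rho}$ be the set of distributions for which some unit vector $\bs w^*$ satisfies $y\,\bs w^{*T}\bs x\ge\rho$ almost surely. We write $\pi_n$ for the standard Gaussian measure on $\mathbb R^n$, and
\[
\phi_a(\epsilon)=1-a+ae^{-\epsilon/2},\qquad N_m=\min\big\{(3/\rho)^n,\ 2(2m)^{1/\rho^2}\big\}.
\]

\begin{algorithm}[H]\caption{Classification with Heterogeneous Privacy}\label{alg:learn}
Given $D$ and $\bs\epsilon$, output a random $\hat{\bs w}$ whose density with respect to $\pi_n$ is proportional to
\[
G_D(\bs w)=\exp\Big(-\frac12\sum_{i=1}^m\epsilon_i\,\mathbb I\{\sign(\bs w^T\bs x^i)\ne y^i\}\Big).
\]
\end{algorithm}

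For the lower bound, let $\bs e_1,\dots,\bs e_n$ be the standard basis. Let $\cD_a^\pm$ put mass $1-a$ on $(\bs e_1,1)$ and mass $a$ on $(\bs e_2,\pm1)$. Both distributions have margin $1/\sqrt2$.

\begin{theorem}\label{thm:learn}
Let $\bs\epsilon\in[0,\infty)^m$.
\begin{enumerate}
\item[(i)] Algorithm \ref{alg:learn} is $\bs\epsilon$-differentially private. For all $\cD\in\cP_{n,\rho}$ and $a\in[0,1]$,
\[
\PP(\cL(\hat{\bs w})\ge a)\le N_m\prod_{i=1}^m\phi_a(\epsilon_i).
\]
\item[(ii)] Let $n,m\ge2$, $a\in(0,1/2]$ and $\bar\epsilon_i=\min\{\epsilon_i,2\log m\}$. The output $\hat{\bs w}$ of any $\bs\epsilon$-differentially private algorithm satisfies
\[
\PP_{\cD_a^+}(\cL(\hat{\bs w})\ge a)+\PP_{\cD_a^-}(\cL(\hat{\bs w})\ge a)\ge\frac1{em}\prod_{i=1}^m\phi_a(\bar\epsilon_i).
\]
\end{enumerate}
\end{theorem}

Since $\phi_a(\bar\epsilon_i)\ge\phi_a(\epsilon_i)$, the two bounds agree up to a polynomial factor for fixed $\rho$. The buyer should therefore spend its money on making $\prod_i\phi_a(\epsilon_i)$ small.

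\section{Mechanism Design Problem}\label{sec:market}

We work in the market of \cite{AES}, which has the following parts.
\begin{itemize}
\item Seller $i$ holds the record $(\bs x^i,y^i)$ and has a privacy sensitivity $c_i>0$. The sensitivities are iid with density $f_C$ and distribution function $F_C$, and they are independent of the data. Sellers can misreport their sensitivities but not their records.
\item From the reports $\bs c$, the buyer computes privacy levels $\epsilon_i(\bs c)\in[0,\infty)$ and payments $t_i(\bs c)$. As in the main theorem of \cite{AES}, this happens before any data are handed over.
\item The buyer publishes a model $\hat{\bs w}$ computed by an $\bs\epsilon(\bs c)$-differentially private algorithm, which may depend on $\bs c$. Seller $i$ bears the cost $c_i\epsilon_i-t_i$.
\end{itemize}

\subsection{Buyer's Objective}
For a fixed weight $\gamma>0$, the buyer's objective is
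\[
\cJ_m=\cL(\hat{\bs w})+\gamma T,\qquad T=\sum_{i=1}^m t_i(\bs c).
\]
We call a mechanism \emph{admissible} if it is incentive compatible (IC) and individually rational (IR). That is, for all $i$, $\bs c$ and $c_i'$,
\begin{align}
c_i\epsilon_i(\bs c)-t_i(\bs c)&\le c_i\epsilon_i(c_i',\bs c_{-i})-t_i(c_i',\bs c_{-i}),\tag{IC}\\
c_i\epsilon_i(\bs c)-t_i(\bs c)&\le0.\tag{IR}
\end{align}
A random choice among such mechanisms, made independently of $\bs c$ and $D$, also counts as admissible. All maps are assumed measurable. Probabilities involving $\cJ_m$ are taken over the sensitivities, the data and the buyer's randomness.

We use the following form of Myerson's lemma \cite{Myerson}.

\begin{lemma}\label{lem:myerson}
Suppose that IC and IR hold. Then $\epsilon_i(\cdot,\bs c_{-i})$ is nonincreasing. With $\theta_i(u)=\sup\{c:\epsilon_i(c,\bs c_{-i})>u\}$ and $\sup\emptyset=0$,
\[
t_i(\bs c)\ge\int_0^{\epsilon_i(\bs c)}\theta_i(u)\,du .
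\]
\end{lemma}

\section{Solving the Mechanism Design Problem}\label{sec:solve}

We split the target $\nu$ into an error level $\alpha\in(0,1/2]$ and a budget $B$, with $\alpha+\gamma B=\nu$. The following reasoning motivates the construction and is not used in the proofs. Attaching a multiplier $\lambda$ to the budget turns Theorem \ref{thm:learn} into the single-seller problem of minimizing $\EE[\phi_\alpha(\epsilon)e^{\lambda t}]$ over truthful menus. For a flat density, the Euler--Lagrange equation of this problem reduces to the differential equation of the elliptic integral $K$.

For $0\le s<1$, let
\[
K(s)=\int_0^{\pi/2}\frac{d\vartheta}{\sqrt{1-s\sin^2\vartheta}},\qquad
E(s)=\int_0^{\pi/2}\sqrt{1-s\sin^2\vartheta}\,d\vartheta,\qquad
X(s)=\frac12\Big(1-\frac{E(s)}{K(s)}\Big).
\]
Then $A(s)=2X(s)-s/2$. Both $X$ and $A$ vanish at $0$ and are strictly increasing, by \eqref{eq:derivs} below. For a rescaled sensitivity $z>0$, put $s(z)=X^{-1}(\min\{z,X(\alpha)\})\in(0,\alpha]$. Writing $s=s(z)$, define
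\begin{equation}\label{eq:menu}
q(z)=2\log\frac{\alpha(1-s)}{s(1-\alpha)},\qquad
\tau(z)=\log\frac{(1-s)K(s)^2}{(1-\alpha)K(\alpha)^2}.
\end{equation}
Here $q$ is the privacy level and $\tau$ is the rescaled payment. Both vanish for $z\ge X(\alpha)$.

\begin{algorithm}[H]\caption{Mechanism Design with a Rescaled Menu}\label{alg:mech}
\textbf{Given:} $m$, $\alpha$, $B$, and a value $\hat f$ for $f_C(0)$. Set $B_1=B$ and $\omega=\max\{4,m^{1/4}\}$.\\
\textbf{Step 1:} For $i=1,\dots,m$, compute $W_i=2\sqrt{\hat fA(\alpha)(m-i+1)B_i}$. If $W_i<\omega$, set $\epsilon_i=t_i=0$. Otherwise call round $i$ \emph{open} and set
\[
\lambda_i=\frac{W_i}{2B_i},\qquad \epsilon_i=q(\lambda_ic_i),\qquad t_i=\frac{\tau(\lambda_ic_i)}{\lambda_i}.
\]
In both cases set $B_{i+1}=B_i-t_i$.\\
\textbf{Step 2:} Run Algorithm \ref{alg:learn} with the levels $\bs\epsilon$.
\end{algorithm}

\begin{proposition}\label{prop:adm}
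Algorithm \ref{alg:mech} is admissible, and $T\le B$ for all reports.
\end{proposition}

\subsection{Discussion}
\begin{itemize}
\item The quantity $W_i$ estimates the exponent that the remaining money can buy from the remaining sellers. When cheap sellers are scarce, $\lambda_i$ falls and the offers improve. This feedback matters because a shortage of cheap sellers has probability $e^{-\Theta(\sqrt m)}$, which is the same scale as the event we want to avoid.
\item The promised privacy levels hold exactly. There is no additive slack of the kind in \cite[Proposition II.2]{AES}.
\item Step 2 can be carried out by drawing $\bs w\sim\pi_n$ and accepting it with probability $G_D(\bs w)$. On data with margin $\rho$, the proof of Theorem \ref{thm:learn} shows that this takes at most $N_m$ trials on average. The time is thus polynomial in $m$ and $n$ for fixed $\rho$, although the degree grows with $1/\rho$. Proposition \ref{prop:logistic} gives a convex alternative.
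\end{itemize}

\subsection{Performance Analysis}

\begin{assumption}\label{ass:pdf}
The density $f_C$ is continuous at $0$ from the right, and $f_0:=f_C(0)\in(0,\infty)$.
\end{assumption}

Below, $f_C$, $\gamma$ and $\rho$ are fixed as $m\to\infty$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:pdf} hold, fix $\nu\in(0,1/2]$, and define $\Gamma(\nu)$ by \eqref{eq:Gamma}. Let $\alpha$ maximize $(\nu-a)A(a)$ over $a\in[0,\nu]$, and let $B=(\nu-\alpha)/\gamma$.
\begin{enumerate}
\item[(i)] For every $n$ and every $\cD\in\cP_{n,\rho}$, Algorithm \ref{alg:mech} with $\hat f=f_0$ satisfies
\[
\PP(\cJ_m\ge\nu)\le\exp\big(-(\Gamma(\nu)-o(1))\sqrt m\big).
\]
The term $o(1)$ depends on neither $n$ nor $\cD$.
\item[(ii)] Let $n\ge2$ and $\rho\le1/\sqrt2$. For every admissible mechanism for $m$ sellers, some $\cD\in\cP_{n,\rho}$ satisfies
\[
\PP(\cJ_m\ge\nu)\ge\exp\big(-(\Gamma(\nu)+o(1))\sqrt m\big).
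\]
The term $o(1)$ does not depend on the mechanism.
\end{enumerate}
\end{theorem}

The mechanisms in part (ii) may read all reports before making any offer, and they need not respect any budget. Since $A(a)\sim a^2/16$ as $a\to0$, the exponent for small targets is
\[
\Gamma(\nu)\sim\sqrt{\frac{f_0\,\nu^3}{27\gamma}}\qquad(\nu\to0).
\]
In this limit two thirds of $\nu$ go to error and one third goes to payments.

\begin{remark}
We do not assume an increasing virtual cost. Continuity at $0$, which is not among the stated assumptions of \cite{AES}, serves only to identify the constant. The proof of (i) applies to any number $f_0>0$ such that $F_C(c)\ge(f_0-o(1))c$ as $c\to0$. For $\nu>1/2$, the upper bound for $\nu=1/2$ still applies, but we do not claim that it is optimal.
\end{remark}

A buyer who prefers logistic regression can replace Step 2 as follows. Let $u_i=1-e^{-\epsilon_i/2}$, $U=\sum_iu_i$, $\beta=\rho^{-1}\log(8/\alpha)$ and $\Lambda=\alpha/(4\beta^2)$. If $U=0$, output $\bs0$. Otherwise draw $\bs b\in\mathbb R^n$ with density proportional to $e^{-\|\bs b\|}$, and output
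\begin{equation}\label{eq:logistic}
\hat{\bs w}=\bar{\bs w}+\frac{\bs b}{\Lambda U},\qquad
\bar{\bs w}=\arg\min_{\bs w}\sum_{i=1}^m\frac{u_i}{U}\log\big(1+e^{-y^i\bs w^T\bs x^i}\big)+\frac\Lambda2\|\bs w\|^2 .
\end{equation}

\begin{proposition}\label{prop:logistic}
In the setting of Theorem \ref{thm:main}(i), the mechanism with \eqref{eq:logistic} as Step 2 is admissible, and
\[
\PP(\cJ_m\ge\nu)\le2^{n+1}\exp\Big(-\Big(\frac{\Lambda^2}{64\alpha}\Gamma(\nu)-o(1)\Big)\sqrt m\Big).
\]
\end{proposition}

Finally, suppose that the buyer has no particular $\nu$ in mind. For small $\alpha$, the menu \eqref{eq:menu} is approximately a rescaling of
\begin{equation}\label{eq:static}
\epsilon_i=2\big(\log(p/c_i)\big)^+,\qquad t_i=2(p-c_i)^+,
\end{equation}
where $p>0$ is a cut-off price. Let $\mathcal M_p$ be the mechanism that applies \eqref{eq:static} to every seller and then runs Algorithm \ref{alg:learn}.

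\begin{theorem}\label{thm:mean}
Let Assumption \ref{ass:pdf} hold, and fix $n\ge2$ and $\rho\le1/\sqrt2$. The mechanism $\mathcal M_p$ is admissible, and the following hold.
\begin{enumerate}
\item[(i)] With $p=1/(\sqrt m\log m)$, for every fixed $\nu>0$ and every $\cD\in\cP_{n,\rho}$,
\[
\PP(\cJ_m\ge\nu)\le\exp\big(-(\nu f_0/4-o(1))\sqrt m/\log m\big).
\]
\item[(ii)] Let $d_0=\lfloor\min\{n,\rho^{-2}\}\rfloor-1$ and $d_1=1+\log N_m$. With the infimum taken over admissible mechanisms,
\[
\Big(\frac38-o(1)\Big)\Big(\frac{\gamma d_0^2}{f_0m}\Big)^{1/3}\le\inf\sup_{\cD\in\cP_{n,\rho}}\EE[\cJ_m]\le(3+o(1))\Big(\frac{\gamma d_1^2}{f_0m}\Big)^{1/3}.
\]
\end{enumerate}
\end{theorem}

Since $d_1\le1+n\log(3/\rho)$, the order $m^{-1/3}$ is exact. Since $d_1=\mathcal O(d_0\log(m/\rho))$, the dependence on $n$ and $\rho$ in the two bounds agrees up to a logarithmic factor.

\section{Extension to Online Setting with an Unknown Distribution}\label{sec:online}

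In the online setting, $\epsilon_i$ and $t_i$ must be fixed when seller $i$ arrives. Algorithm \ref{alg:mech} already meets this requirement. Moreover, $\alpha$ and $B$ depend only on $\nu$ and $\gamma$, so $f_0$ is the only feature of the market that it uses. This number can be estimated from a vanishing fraction of the sellers.

\begin{algorithm}[H]\caption{An Online Mechanism for Unknown $f_C$}\label{alg:online}
\textbf{Given:} $m,\nu,\gamma$. Choose $\alpha$ and $B$ as in Theorem \ref{thm:main}, and let $m_0=\lceil m^{7/8}\rceil$.\\
\textbf{Estimation:} Set $\epsilon_i=t_i=0$ for $i\le m_0$, and let $\hat f=m^{1/4}\,|\{i\le m_0:c_i\le m^{-1/4}\}|/m_0$.\\
\textbf{Transactions:} Apply Step 1 of Algorithm \ref{alg:mech}, with inputs $(m-m_0,\alpha,B,\hat f)$, to the later sellers.\\
\textbf{Classification:} When the arrivals end, run Algorithm \ref{alg:learn}.
\end{algorithm}

As in \cite[Theorem V.1]{AES}, we allow the buyer to overestimate the number of arrivals.

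\begin{theorem}\label{thm:online}
Algorithm \ref{alg:online} is admissible. Let Assumption \ref{ass:pdf} hold, fix $\nu\in(0,1/2]$ and $\xi\in(0,1]$, and suppose that $\lfloor\xi m\rfloor$ sellers arrive. Then, uniformly over $n$ and $\cD\in\cP_{n,\rho}$,
\[
\PP(\cJ_m\ge\nu)\le\exp\Big(-\big((1-\sqrt{1-\xi})\,\Gamma(\nu)-o(1)\big)\sqrt m\Big).
\]
\end{theorem}

The factor $1-\sqrt{1-\xi}$ is at least $\xi/2$. For $\xi=1$ the bound matches Theorem \ref{thm:main}(ii), so neither sequential arrival nor ignorance of $f_C$ lowers the exponent.

\section{Conclusion}\label{sec:conc}
We have determined the exact exponent with which a truthful buyer can keep test error plus payments below a target, and we have attained it with an online mechanism that does not know the distribution of sensitivities. It remains open whether this exponent can be attained in time polynomial in $m$, $n$ and $1/\rho$ together. Other natural next steps are nonseparable data, sensitivities that are correlated with the data, and payments that depend on the data.

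\section{Omitted Proofs}\label{sec:proofs}

\subsection{Theorem \ref{thm:learn}}
\begin{proof}
(i) Let $Z_D=\int G_D\,d\pi_n>0$. Changing record $i$ changes each of $G_D(\bs w)$ and $Z_D$ by a factor of at most $e^{\epsilon_i/2}$. This proves privacy.

Suppose that $D$ has margin $\rho$, and let $V=\{\bs w:y^i\bs w^T\bs x^i>0\ \forall i\}$. Since $G_D=1$ on $V$, we have $Z_D\ge\pi_n(V)$. We bound $\pi_n(V)$ in two ways.

First, $V$ contains the cone over the open spherical cap of Euclidean radius $\rho$ around $\bs w^*$. A maximal $\rho$-separated subset of the unit sphere has at most $(1+2/\rho)^n$ points, by comparison of volumes, and the open caps of radius $\rho$ around these points cover the sphere. Hence $\pi_n(V)\ge(\rho/3)^n$.

Second, let $r=\sqrt{2\log(2m)}$ and $C=\{\bs w:|\bs w^T\bs x^i|<r\ \forall i\}$. Then $\pi_n(C)\ge1-me^{-r^2/2}=1/2$. For $\bs v=(r/\rho)\bs w^*$ we have $C+\bs v\subseteq V$. Because $C=-C$,
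\[
\pi_n(C+\bs v)=e^{-\|\bs v\|^2/2}\int_C\cosh(\bs v^T\bs w)\,d\pi_n(\bs w)\ge\tfrac12(2m)^{-1/\rho^2}.
\]

Thus $Z_D\ge1/N_m$ almost surely. By independence, $\EE[G_D(\bs w)]=\prod_i\phi_{\cL(\bs w)}(\epsilon_i)$, and $\phi_a(\epsilon)$ is nonincreasing in $a$. Therefore
\[
\PP(\cL(\hat{\bs w})\ge a)\le N_m\int_{\{\cL\ge a\}}\EE[G_D(\bs w)]\,d\pi_n(\bs w)\le N_m\prod_i\phi_a(\epsilon_i).
\]

(ii) Let $L=2\log m$ and $S=\{i:\bs x^i=\bs e_2\}$. The set $S$ has the same law under $\cD_a^+$ and $\cD_a^-$, and it determines the respective datasets $D^+$ and $D^-$. Suppose that $\epsilon_i\le L$ for all $i\in S$. Adding elements one at a time to the lighter part splits $S$ into $S_+$ and $S_-$ with $\epsilon(S_\pm)\le(\epsilon(S)+L)/2$. Let $D^0$ be the dataset that has label $+1$ on $S_+$, has label $-1$ on $S_-$, and otherwise agrees with $D^\pm$.

Let $V=\{\bs w:\sign(\bs w^T\bs e_2)=1\}$. Outputs in $V$ have error at least $a$ under $\cD_a^-$, and all other outputs have error at least $a$ under $\cD_a^+$. By group privacy,
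\begin{align*}
\PP(\mathbb A(D^-)\in V)+\PP(\mathbb A(D^+)\notin V)
&\ge e^{-\epsilon(S_+)}\PP(\mathbb A(D^0)\in V)+e^{-\epsilon(S_-)}\PP(\mathbb A(D^0)\notin V)\\
&\ge m^{-1}e^{-\epsilon(S)/2}.
\end{align*}
Averaging over $S$, the sum in (ii) is at least
\[
\frac1m\prod_{i:\,\epsilon_i\le L}\phi_a(\epsilon_i)\prod_{i:\,\epsilon_i>L}(1-a).
\]
The claim follows from $\phi_a(L)=1-a+a/m\le(1-a)(1+1/m)$ and $(1+1/m)^m\le e$.
\end{proof}

\subsection{Lemma \ref{lem:myerson}}
\begin{proof}
Fix $\bs c_{-i}$ and omit it from the notation. By IC, $t_i(c)-c\epsilon_i(c)=\max_{c'}\{t_i(c')-c\epsilon_i(c')\}$. This is a convex function of $c$ with subgradient $-\epsilon_i(c)$, so $\epsilon_i$ is nonincreasing. By IR the function is nonnegative, so its value at $c_i$ is at least $\int_{c_i}^\infty\epsilon_i(c)\,dc$. By Fubini's theorem this integral equals $\int_0^{\epsilon_i(c_i)}(\theta_i(u)-c_i)\,du$.
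\end{proof}

\subsection*{Auxiliary Lemmas for the Proof of Theorem \ref{thm:main}}
We use the classical formulas \cite[\S19.4(i)]{DLMF}, written in the parameter $s$, which is the square of the modulus:
\[
2s(1-s)K'=E-(1-s)K,\qquad 2sE'=E-K .
\]
Let $Y(s)=s/2-X(s)$, so that $A=X-Y$. The first formula gives $YK=\frac12(E-(1-s)K)=s(1-s)K'$, which is positive for $0<s<1$. Differentiating the middle expression and using both formulas gives $(YK)'=K/4$. Hence $Y'=1/4-Y^2/(s(1-s))$, and
\begin{equation}\label{eq:derivs}
\frac{K'}K=\frac{Y}{s(1-s)},\qquad X'=\frac14+\frac{Y^2}{s(1-s)},\qquad A'=\frac{2Y^2}{s(1-s)}.
\end{equation}
As $s\to0$ we have $K'/K\to1/4$, so $Y\sim s/4$ and $A\sim s^2/16$.

From \eqref{eq:menu}, $\phi_\alpha(q(z))=(1-\alpha)/(1-s(z))$. Define
\begin{equation}\label{eq:h}
h(z)=\phi_\alpha(q(z))\,e^{\tau(z)}=\frac{K(s(z))^2}{K(\alpha)^2},\qquad
H(z)=\int_0^zh,\qquad \eta(z)=\frac{\alpha-s(z)}{\alpha(1-\alpha)}.
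\end{equation}
The function $h$ is positive, continuous and nondecreasing. It equals $1$ for $z\ge z_\alpha:=X(\alpha)$, and $z_\alpha\le\alpha/2\le1/4$.

\begin{lemma}\label{lem:menu}
Let $\alpha\in(0,1/2]$.
\begin{enumerate}
\item[(a)] The functions $\tau$ and $sq/2$ take values in $[0,1]$. For all $z,z'>0$,
\[
zq(z)-\tau(z)\le\min\{0,\ zq(z')-\tau(z')\}.
\]
\item[(b)] For all $z>0$, $\int_0^z\frac s2h\le zH(z)$.
\item[(c)] With all integrals taken over $z\in(0,\infty)$,
\[
\int(1-h)\,dz=\int z\,dh=\int\tau h\,dz=\int\frac s2qh\,dz=A(\alpha),\qquad\int\eta h\,dz=A'(\alpha).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
On $(0,z_\alpha]$ we use $s$ as the variable, so that $z=X(s)$. By \eqref{eq:derivs},
\begin{equation}\label{eq:diff}
\frac{dq}{ds}=-\frac2{s(1-s)},\qquad
\frac{d\tau}{ds}=\frac{2Y-s}{s(1-s)}=z\frac{dq}{ds},\qquad
\frac{dh}{ds}=\frac{2hY}{s(1-s)}.
\end{equation}

(a) Both $q$ and $\tau$ decrease to $0$. Also $\tau\le-\log(1-\alpha)\le1$ and $sq/2\le s\log(1/s)\le1$. As a function of $z'$, the quantity $zq(z')-\tau(z')$ has differential $(z-z')\,dq(z')$. It is therefore smallest at $z'=z$, and it equals $0$ for $z'\ge z_\alpha$.

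(b) We have $(K^2Y)'=K(YK)'+YKK'=K^2X'$. Thus $H=hY$ on $(0,z_\alpha]$, and on this interval
\begin{equation}\label{eq:virtual}
\frac{d}{dz}(zH)=zh+H=(X+Y)h=\frac s2h .
\end{equation}
For $z>z_\alpha$ the same derivative is $z+H(z)\ge X(\alpha)+Y(\alpha)=\alpha/2=sh/2$. Integration gives (b).

(c) The first two integrals equal $z_\alpha-H(z_\alpha)=X(\alpha)-Y(\alpha)=A(\alpha)$. By \eqref{eq:diff} and $H=hY$, we have $-zH\,dq=-H\,d\tau=z\,dh$. Integration by parts on $(0,z_\alpha]$ and \eqref{eq:virtual} now give
\[
\int\tau h\,dz=-\int H\,d\tau=A(\alpha),\qquad \int\frac s2qh\,dz=\int q\,d(zH)=-\int zH\,dq=A(\alpha).
\]
The boundary terms vanish because $q(z_\alpha)=\tau(z_\alpha)=H(0)=0$, while $\tau$ and $zq\le sq/2$ are bounded. Finally, using $K=4(YK)'$,
\[
\int(\alpha-s)\,dH=\int_0^\alpha hY\,ds=\frac{4}{K(\alpha)^2}\int_0^\alpha(YK)(YK)'\,ds=2Y(\alpha)^2 .
\]
Dividing by $\alpha(1-\alpha)$ gives $A'(\alpha)$.
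\end{proof}

The next lemma analyzes the feedback in Algorithm \ref{alg:mech}.

\begin{lemma}\label{lem:potential}
In Algorithm \ref{alg:mech}, $B_{i+1}\ge B_i/2$ for all $i$. Suppose that $\kappa\in(0,1]$ and that $F_C(c)\ge\kappa\hat fc$ for $0<c\le B/\omega$. Then, for $1\le k\le m$,
\[
\EE\prod_{i=1}^k\phi_\alpha(\epsilon_i)\le\exp\Big(-\big(\kappa-\sqrt{1-k/m}\big)W_1+\Delta\Big),
\]
where $\Delta=\omega+2\log(1+W_1)+3\sqrt{\hat fA(\alpha)B}$.
\end{lemma}
\begin{proof}
Write $A=A(\alpha)$, $j_i=m-i+1$ and $W_{m+1}=0$. In an open round, let $\tau_i=\tau(\lambda_ic_i)\le1$ and $r_i=2\tau_i/W_i\le1/2$. Then $B_{i+1}=(1-r_i)B_i$, which proves the first claim.

The second claim is trivial if $W_1<\omega$, so assume otherwise. Since $W_i$ is nonincreasing, the open rounds among the first $k$ are $1,\dots,k'$ for some random $k'\ge1$.

In an open round, $z_\alpha/\lambda_i\le B/\omega$. Conditionally on $c_1,\dots,c_{i-1}$, Lemma \ref{lem:menu}(c) gives
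\[
\EE[1-h(\lambda_ic_i)]=\int F_C(z/\lambda_i)\,dh(z)\ge\frac{\kappa\hat fA}{\lambda_i}=\frac{\kappa W_i}{2j_i}.
\]
So the factor $h(\lambda_ic_i)e^{\kappa W_i/(2j_i)}$ has conditional mean at most $1$. Whether round $i$ is open is determined by the earlier reports. Hence the product $M$ of these factors over $i\le k'$ satisfies $\EE M\le1$. By \eqref{eq:h},
\begin{equation}\label{eq:mart}
\prod_{i\le k}\phi_\alpha(\epsilon_i)=M\exp\Big(-\sum_{i\le k'}\Big(\tau_i+\frac{\kappa W_i}{2j_i}\Big)\Big).
\end{equation}

It remains to bound the sum in \eqref{eq:mart} on every path. In an open round, $W_{i+1}=W_i\sqrt{1-r_i}\sqrt{1-1/j_i}$. For $u,v\in[0,1]$ we have $1-uv\le(1-u)+(1-v)$ and $1-\sqrt{1-u}\le(u+u^2)/2$. Therefore
\begin{equation}\label{eq:step}
W_i-W_{i+1}\le\tau_i+\frac{W_i}{2j_i}+r_i+\frac{W_i}{2j_i^2}.
\end{equation}
Since $r_i\le\log(B_i/B_{i+1})$ and $B_{k'}/B\ge W_{k'}^2/W_1^2\ge16/W_1^2$,
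\[
\sum_{i\le k'}r_i\le\tfrac12+\log(B/B_{k'})\le2\log W_1 .
\]
Since $W_i\le2\sqrt{\hat fABj_i}$,
\[
\sum_{i\le k'}\frac{W_i}{2j_i^2}\le3\sqrt{\hat fAB},\qquad\sum_{i\le k'}\frac{W_i}{2j_i}\le W_1 .
\]
If $k'<k$ then $W_{k'+1}<\omega$, and if $k'=k$ then $W_{k'+1}\le\sqrt{1-k/m}\,W_1$. Summing \eqref{eq:step} and using these bounds gives
\[
\sum_{i\le k'}\Big(\tau_i+\frac{\kappa W_i}{2j_i}\Big)\ge\big(1-\sqrt{1-k/m}\big)W_1-\Delta-(1-\kappa)W_1 .
\]
Substitute this in \eqref{eq:mart} and take expectations.
\end{proof}

A general mechanism may let its total payment, and hence the error it can tolerate, depend on the reports. The last lemma lets us compare all such error levels with $\alpha$. Write $g_a=-\log\phi_a$, which is a concave function of $\epsilon$.

\begin{lemma}\label{lem:tangent}
For all $a,\alpha\in(0,1/2]$, $z>0$ and $\epsilon\ge0$,
\[
\frac\alpha a\big(g_a(\epsilon)-g_\alpha(q(z))\big)\le\frac{s(z)}2\big(\epsilon-q(z)\big)+\eta(z)(a-\alpha).
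\]
\end{lemma}
\begin{proof}
Let $r=s(z)/\alpha\in(0,1]$, $\ell(a)=\log\frac{1-ra}{1-a}$ and $q_a=2\ell(a)-2\log r$. Substitution shows that $q_\alpha=q(z)$, $g_a(q_a)=\ell(a)$ and $g_a'(q_a)=ra/2$. The tangent to $g_a$ at $q_a$ gives
\[
g_a(\epsilon)-g_\alpha(q(z))\le\frac{ra}2\big(\epsilon-q(z)\big)+(1-ra)\big(\ell(a)-\ell(\alpha)\big).
\]
Multiply by $\alpha/a$. The first term on the right becomes $\frac{s(z)}2(\epsilon-q(z))$. For the second term, $\log u\le u-1$ gives
\[
\ell(a)-\ell(\alpha)\le\frac{(1-r)(a-\alpha)}{(1-a)(1-r\alpha)}.
\]
Since $\eta(z)=(1-r)/(1-\alpha)$, the second term becomes at most
\[
\frac{\chi(\alpha)}{\chi(a)}\,\eta(z)(a-\alpha),\qquad\text{where }\chi(a)=\frac{a(1-a)}{1-ra}.
\]
The function $\chi$ is increasing on $(0,1/2]$. For either sign of $a-\alpha$, the last expression is therefore at most $\eta(z)(a-\alpha)$.
\end{proof}

\subsection{Proposition \ref{prop:adm}}
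\begin{proof}
The report of seller $i$ affects neither $\lambda_i$ nor whether round $i$ is open. In a closed round the seller's cost is $0$ for every report. In an open round, reporting $c_i'$ costs $\lambda_i^{-1}(zq(z')-\tau(z'))$, where $z=\lambda_ic_i$ and $z'=\lambda_ic_i'$. Lemma \ref{lem:menu}(a) gives IC and IR, and Theorem \ref{thm:learn}(i) gives privacy. By Lemma \ref{lem:potential}, $T=B-B_{m+1}\le B$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Write $\Gamma=\Gamma(\nu)$ and $A=A(\alpha)$, so that $\Gamma=2\sqrt{f_0AB}$. The function $(\nu-a)A(a)$ is positive on $(0,\nu)$ and zero at the endpoints. Hence $0<\alpha<\nu$, and the first-order condition reads $A=\gamma BA'(\alpha)$.

(i) Since $T\le B$, the event $\cJ_m\ge\nu$ implies $\cL(\hat{\bs w})\ge\alpha$. Applying Theorem \ref{thm:learn}(i) conditionally on $\bs c$ gives
\begin{equation}\label{eq:reduce}
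\PP(\cJ_m\ge\nu)\le N_m\,\EE\prod_i\phi_\alpha(\epsilon_i).
\end{equation}
Because $B/\omega\to0$, Lemma \ref{lem:potential} applies with $k=m$ and $\kappa=1-o(1)$. Here $W_1=\Gamma\sqrt m$ and $\Delta=\mathcal O(m^{1/4})$. Also $\log N_m=\mathcal O(\log m)$ uniformly in $n$. This proves (i).

(ii) Let $\mathcal F$ consist of the $2m$ distributions $\cD_a^\pm$ with $a\in\{\nu/m,2\nu/m,\dots,\nu\}$. It suffices to prove that
\begin{equation}\label{eq:goal}
\sum_{\cD\in\mathcal F}\PP_\cD(\cJ_m\ge\nu)\ge e^{-\Gamma\sqrt m-o(\sqrt m)}.
\end{equation}
All error terms below are bounded by quantities that depend only on $m,f_C,\gamma$ and $\nu$. Since \eqref{eq:goal} is preserved under mixtures, we may assume that $\bs\epsilon$ and $\bs t$ are deterministic functions of $\bs c$. Let $\lambda=\sqrt{mf_0A/B}$ and $z_i=\lambda c_i$. Then
\begin{equation}\label{eq:scale}
\frac{mf_0A}\lambda=\lambda B=\frac{\Gamma\sqrt m}2,\qquad\frac{mf_0A'(\alpha)}\lambda=\frac\lambda\gamma .
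\end{equation}

\emph{Step 1: Making cheap sellers scarce.} For large $m$, let $Q$ be the law under which the $c_i$ are iid with density
\[
\tilde f(c)=\begin{cases}f_0\,h(\lambda c),&c\le1/\lambda,\\ \zeta f_C(c),&c>1/\lambda,\end{cases}
\qquad\zeta=\frac{1-f_0(1-A)/\lambda}{1-F_C(1/\lambda)}.
\]
This is a probability density because $H(1)=1-A$. For large $m$, the law $Q$ and the true law $P$ of $\bs c$ have the same null sets. By Assumption \ref{ass:pdf} and \eqref{eq:scale}, $m\log\zeta=\lambda B+o(\sqrt m)$.

Consider the four sums
\[
\sum_i\mathbb I\{z_i\le1\},\qquad\sum_i\tau(z_i),\qquad\sum_i\frac{s(z_i)}2q(z_i),\qquad\sum_i\eta(z_i).
\]
By Lemma \ref{lem:menu}(c) and \eqref{eq:scale}, their means under $Q$ are $\mathcal O(\sqrt m)$, $\lambda B$, $\lambda B$ and $\lambda/\gamma$, respectively. Each sum has independent terms in $[0,2]$, so its variance is $\mathcal O(\sqrt m)$. Let $\mathcal G_1$ be the event that all four sums are within $m^{3/8}$ of their means. Bernstein's inequality gives $Q(\mathcal G_1)\ge1-e^{-\Omega(m^{1/4})}$.

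On $\mathcal G_1$, only $\mathcal O(\sqrt m)$ sellers have $c_i\le1/\lambda$. For these sellers, $\log(f_0/(\zeta f_C(c_i)))=o(1)$ uniformly. For the others, $h(z_i)=1$. Thus $\log\frac{dQ}{dP}=\sum_i\log h(z_i)+\lambda B+o(\sqrt m)$ on $\mathcal G_1$. By \eqref{eq:h}, on the same event,
\begin{equation}\label{eq:tilt}
\frac{dP}{dQ}\prod_i\phi_\alpha(q(z_i))=\exp\Big(-\sum_i\tau(z_i)-\lambda B+o(\sqrt m)\Big)=e^{-\Gamma\sqrt m+o(\sqrt m)}.
\end{equation}

\emph{Step 2: Using truthfulness.} Let $L=2\log m$, and take $\theta_i$ from Lemma \ref{lem:myerson}. Define
\[
R=\sum_i\int_0^L\Big(\frac{s(z_i)}2-\min\{\lambda\theta_i(u),1\}\Big)\mathbb I\{\epsilon_i(\bs c)>u\}\,du .
\]
With $\bar\epsilon_i=\min\{\epsilon_i,L\}$, Lemma \ref{lem:myerson} gives
\begin{equation}\label{eq:R}
\sum_i\frac{s(z_i)}2\bar\epsilon_i\le R+\lambda T .
\end{equation}
We claim that $\EE_QR\le0$. Fix $i$, $u$ and $\bs c_{-i}$, which fixes $\theta=\theta_i(u)$. If $\lambda\theta\ge1$, the integrand is nonpositive. Otherwise, the set $\{c_i:\epsilon_i(\bs c)>u\}$ is an interval with endpoints $0$ and $\theta$. The mean of the integrand over $c_i$ is then
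\[
\frac{f_0}\lambda\Big(\int_0^{\lambda\theta}\frac s2h\,dz-\lambda\theta H(\lambda\theta)\Big),
\]
which is nonpositive by Lemma \ref{lem:menu}(b). This proves the claim.

Since $R+mL\ge0$, Markov's inequality gives $Q(R\le1)\ge1/(mL+1)$. For large $m$, the event $\mathcal G=\mathcal G_1\cap\{R\le1\}$ therefore has $Q(\mathcal G)\ge1/(2mL+2)$.

\emph{Step 3: Bounding the failure probability on $\mathcal G$.} We show that every $\bs c\in\mathcal G$ satisfies
\begin{equation}\label{eq:cond}
\sum_{\cD\in\mathcal F}\PP_\cD(\cJ_m\ge\nu\mid\bs c)\ge e^{-o(\sqrt m)}\prod_i\phi_\alpha(q(z_i)).
\end{equation}
If $\gamma T\ge\nu$, every probability on the left equals $1$. Otherwise $0\le\gamma T<\nu$, since IR makes payments nonnegative. Let $a$ be the least multiple of $\nu/m$ with $a\ge\nu-\gamma T$. Then $0<a\le\nu$ and $a-\alpha\le\gamma(B-T)+\nu/m$. Sum Lemma \ref{lem:tangent} over the sellers, and use \eqref{eq:R} and the definition of $\mathcal G$:
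\begin{align*}
\frac\alpha a\sum_i\big(g_a(\bar\epsilon_i)-g_\alpha(q(z_i))\big)
&\le(1+\lambda T)-\lambda B+\frac\lambda\gamma(a-\alpha)+2m^{3/8}\\
&\le1+\frac{\lambda\nu}{\gamma m}+2m^{3/8}.
\end{align*}
Since $a/\alpha\le\nu/\alpha$ is bounded, it follows that $\prod_i\phi_a(\bar\epsilon_i)\ge e^{-o(\sqrt m)}\prod_i\phi_\alpha(q(z_i))$. The event $\cL(\hat{\bs w})\ge a$ implies $\cJ_m\ge\nu$. So Theorem \ref{thm:learn}(ii), applied conditionally on $\bs c$, gives \eqref{eq:cond}.

Finally, integrate \eqref{eq:cond} over $\mathcal G$ with respect to $P$ and use \eqref{eq:tilt}. The left side of \eqref{eq:goal} is at least $Q(\mathcal G)\,e^{-\Gamma\sqrt m-o(\sqrt m)}$. Since $Q(\mathcal G)\ge1/(2mL+2)$, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:logistic}}
\begin{proof}
Condition on $\bs c$ and suppose that $U>0$. The objective in \eqref{eq:logistic} is $\Lambda$-strongly convex, and changing record $i$ changes its gradient by at most $2u_i/U$. So $\bar{\bs w}$ moves by at most $2u_i/(\Lambda U)$, and the density of $\hat{\bs w}$ changes by a factor of at most $e^{2u_i}\le e^{\epsilon_i}$. The mechanism is therefore admissible.

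Let $\bs w_\Lambda$ minimize $\EE\log(1+e^{-y\bs w^T\bs x})+\frac\Lambda2\|\bs w\|^2$. Comparison with $\beta\bs w^*$ shows that the minimum is at most $e^{-\rho\beta}+\Lambda\beta^2/2=\alpha/4$. Since $\log(1+e^{-1})>1/4$, Markov's inequality gives $\PP(y\bs w_\Lambda^T\bs x\le1)<\alpha$. Hence $\cL(\bs w)<\alpha$ whenever $\|\bs w-\bs w_\Lambda\|\le1$.

Let $\bs v$ be the gradient of the objective in \eqref{eq:logistic} at $\bs w_\Lambda$. By strong convexity, $\|\bar{\bs w}-\bs w_\Lambda\|\le\|\bs v\|/\Lambda$. By the optimality of $\bs w_\Lambda$, we have $\bs v=\sum_i(u_i/U)(\bs v_i-\EE\bs v_i)$, where the loss gradients $\bs v_i$ are independent and have norm at most $1$. Since $\sum_iu_i^2\le U$, we get $\EE\|\bs v\|\le U^{-1/2}$. McDiarmid's inequality, with differences $2u_i/U$, gives
\[
\PP(\|\bs v\|>\Lambda/2)\le2e^{-\Lambda^2U/32}
\]
when $U\ge16/\Lambda^2$. For smaller $U$ the right side exceeds $1$. Also $\|\bs b\|$ has the Gamma distribution with shape $n$ and scale $1$, so $\EE e^{\|\bs b\|/2}=2^n$ and $\PP(\|\bs b\|>\Lambda U/2)\le2^ne^{-\Lambda U/4}$. As $\Lambda\le1$,
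\[
\PP(\cL(\hat{\bs w})\ge\alpha\mid\bs c)\le2^{n+1}e^{-\Lambda^2U/32}\le2^{n+1}\Big(\prod_i\phi_\alpha(\epsilon_i)\Big)^{\Lambda^2/(64\alpha)}.
\]
The last step uses $\phi_\alpha(\epsilon_i)=1-\alpha u_i\ge e^{-2\alpha u_i}$. The bound also holds trivially when $U=0$. Since $\Lambda^2/(64\alpha)\le1$ and $T\le B$, Jensen's inequality and Lemma \ref{lem:potential} finish the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mean}}
\begin{proof}
Under \eqref{eq:static}, the cost of reporting $c'<p$ has derivative $2(1-c_i/c')$ in $c'$, and the cost is $0$ for $c'\ge p$. This gives IC and IR.

Let $u_i=1-e^{-\epsilon_i/2}=(1-c_i/p)^+$ and $U=\sum_iu_i$. Then $T=2pU$, and $\mu:=\EE U=(1+o(1))mf_0p/2$ as $p\to0$. By Theorem \ref{thm:learn}(i) and independence,
\begin{equation}\label{eq:statictail}
\PP(\cL(\hat{\bs w})\ge a)\le N_me^{-a\mu}\qquad\text{for all }a\ge0 .
\end{equation}

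(i) Since $u_i\in[0,1]$, we have $\EE e^U\le e^{2\mu}$. Therefore
\[
\PP(\cJ_m\ge\nu)\le N_me^{-\nu\mu/2}+e^{2\mu-\nu/(4\gamma p)}.
\]
For $p=1/(\sqrt m\log m)$, the first term has the stated form and the second is $e^{-\Omega(\sqrt m\log m)}$.

(ii) Integrating the minimum of $1$ and the bound \eqref{eq:statictail} gives $\EE\cL(\hat{\bs w})\le d_1/\mu$. Thus $\EE\cJ_m\le d_1/\mu+2\gamma p\mu$. The choice $p^3=d_1/(\gamma f_0^2m^2)$ yields the upper bound.

For the lower bound, let $a^3=\gamma d_0^2/(f_0m)$, which is less than $1$ for large $m$. Draw independent uniform signs $\sigma_1,\dots,\sigma_{d_0}$. Let $\cD$ put mass $a/d_0$ on each $(\bs e_j,\sigma_j)$ and mass $1-a$ on $(\bs e_{d_0+1},1)$. Its margin is $(d_0+1)^{-1/2}\ge\rho$.

Condition on $\bs c$, the privacy levels, the feature vectors, and all signs except $\sigma_j$. Let $S_j=\{i:\bs x^i=\bs e_j\}$. By group privacy, the probability of misclassifying $\bs e_j$ is at least
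\[
\tfrac12e^{-\epsilon(S_j)}\ge\tfrac12\Big(1-\sum_{i\in S_j}\min\{\epsilon_i,1\}\Big).
\]
By IR, $t_i\ge c_i\min\{\epsilon_i,1\}$. Averaging over all the randomness, including the signs, we obtain
\begin{align*}
\EE\cJ_m&\ge\frac a2-\sum_i\EE\Big[\Big(\frac{a^2}{2d_0}-\gamma c_i\Big)\min\{\epsilon_i,1\}\Big]
\ge\frac a2-m\,\EE\Big(\frac{a^2}{2d_0}-\gamma c_1\Big)^+\\
&=\frac a2-(1+o(1))\frac{mf_0a^4}{8\gamma d_0^2}=\Big(\frac38-o(1)\Big)a .
\end{align*}
Some choice of signs is at least as bad as this average.
\end{proof}

\subsection{Proof of Theorem \ref{thm:online}}
\begin{proof}
The first $m_0$ sellers have cost $0$ whatever they report, and the later sellers cannot affect $\hat f$. Admissibility and $T\le B$ therefore follow from Proposition \ref{prop:adm}. In particular, \eqref{eq:reduce} holds with the product taken over the sellers who arrive.

Fix $\delta\in(0,1)$ small enough that $\kappa:=(1-\delta)/(1+\delta)>\sqrt{1-\xi}$. The count that defines $\hat f$ is binomial with mean $(1+o(1))f_0m^{5/8}$. By the Chernoff bound, $|\hat f-f_0|\le\delta f_0$ except with probability $e^{-\Omega(m^{5/8})}$.

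Condition on values of $c_1,\dots,c_{m_0}$ for which $|\hat f-f_0|\le\delta f_0$. For large $m$, we have $F_C(c)\ge(1-\delta)f_0c\ge\kappa\hat fc$ on $(0,B/\omega]$. Apply Lemma \ref{lem:potential} with horizon $m-m_0$ and $k=\lfloor\xi m\rfloor-m_0$. Here $W_1\ge\Gamma(\nu)\sqrt{(1-\delta)(m-m_0)}$ and $\Delta=\mathcal O(m^{1/4})$. By \eqref{eq:reduce},
\[
\PP(\cJ_m\ge\nu)\le\exp\Big(-\big((\kappa-\sqrt{1-\xi})\sqrt{1-\delta}\;\Gamma(\nu)-o(1)\big)\sqrt m\Big)+e^{-\Omega(m^{5/8})}.
\]
Since $\delta$ can be taken arbitrarily small, the theorem follows.
\end{proof}

\end{document}
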